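# Grammar-Constrained Decoding with a Separator: A Short Proof for GreatGramma

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar-constrained decoding (GCD) masks the tokens after which a language model can no longer complete a grammatical output. Bhat, Dandu, Park, and D'Antoni proved in Lean that the GreatGramma checker computes this mask exactly. Their theorem assumes that every character is a token, that no token or lexeme is empty, that the lexer and parser are pruned, and that whitespace separates lexemes and is ignored by the parser. We give a short, self-contained proof of that theorem, covering the lexing transducer, the graph search, parser preprocessing, and end-of-stream. The proof is not mechanized.

One identity for appending a lexeme to a finished text replaces the realizable-tail theorem and its four exchange lemmas. The argument uses whitespace on the lexer side only through two properties. Under the remaining assumptions, these properties are necessary and sufficient for the checker to be correct with every parser.

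## 1 Introduction

The output of a large language model (LLM) is often read by another program, which may discard it at the first syntax error. Grammar-constrained decoding prevents such errors during generation. Before each token is sampled, a *checker* removes the candidates that have no grammatical completion.

GreatGramma, due to Park, Zhou, and D'Antoni [7], makes this decision with little lookahead. It asks whether the parser can read the terminals that the candidate emits, followed by one terminal that the lexer could emit next. Bhat et al. [2] repaired its treatment of end-of-stream and gave a machine-checked proof that the resulting checker is exact under explicit assumptions. Two steps account for most of the difficulty of that proof.

**Joining lexer runs.** Soundness requires turning a terminal sequence chosen by the parser into text. Bhat et al. characterize, up to whitespace, everything that the lexer can emit from any state. The lexer emits a terminal only after it has moved past that lexeme, so witnesses for successive terminals cannot simply be concatenated. Four exchange lemmas adjust the states in which they end.

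**Verifying the search.** The possible next terminals are computed by a depth-first search of the token-level transducer. Its verification uses a decomposition of runs, a cycle-removal lemma, and an auxiliary reachability relation.

We avoid the first step by working with *finished texts*, those after which the stream could end, and counting their last lexeme as already emitted. Appending a lexeme, after a separator if necessary, gives another finished text. The operation can therefore be repeated with no condition on endpoints. For the second step, we identify the result of the search directly in the character automaton, where a shortest path suffices.

Completing a text by inserting whitespace is an established idea [1, 2, 6], and Park et al. already describe the next terminals by reachability in the character automaton. Our contribution is a proof of the full theorem from these ideas that needs no characterization of realizable sequences.

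**Contributions.**

- **A short end-to-end proof** (Sections 4–6). We prove the theorem of [2] under its assumptions on the vocabulary, lexer, parser, and whitespace. No result of [2] or [7] is used.
- **The exact assumption on the lexer** (Section 7). With the other assumptions in place, we characterize the lexers for which the checker is correct with every parser. They include lexers whose separator may occur inside string literals.

Sections 8–10 discuss related work, compare the proofs, and conclude.

## 2 GCD and GreatGramma

### 2.1 Tokens, Grammars, and the Main Theorem

Let $\Sigma$ be a finite character alphabet and $V$ a finite vocabulary. Each token $v$ spells a string $\mathrm{detok}(v)$. We extend $\mathrm{detok}$ by concatenation and let it fix the end-of-stream symbol $\mathsf{eos}$.

A grammar $G$ consists of a lexer and a parser. Its language $\mathcal L_G\subseteq\Sigma^*$ contains the texts that lex to a sequence accepted by the parser. A sequence $w\in V^*$ is *viable* if $\mathrm{detok}(wu)\in\mathcal L_G$ for some $u\in V^*$.

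We write $C(w,v)$ when the GreatGramma checker of Section 5 allows $v\in V\cup\{\mathsf{eos}\}$ after $w$. A token sequence is *allowed* if each of its tokens is allowed after the preceding ones.

**Theorem 1 (End-to-end correctness; Bhat et al. [2]).** *Suppose the vocabulary, lexer, parser, and separator satisfy (A1)–(A3), (S1), and (S2) of Section 3.2. Then, for all $w\in V^*$ and $v\in V$:*

- *(a) $C(w,v)$ holds if and only if $wv$ is viable;*
- *(b) $C(w,\mathsf{eos})$ holds if and only if $\mathrm{detok}(w)\in\mathcal L_G$;*
- *(c) $w$ is allowed if and only if it is viable.*

In particular, the complete outputs that the checker permits are exactly the token sequences spelling members of $\mathcal L_G$. Moreover, its decisions depend on $w$ only through $\mathrm{detok}(w)$.

### 2.2 The Proof at a High Level

Take the grammar of parenthesized sums from [2], with a number terminal $\mathsf N$ and a whitespace terminal $\mathsf W$. The text `(1+` is finished and lexes to $(\ \mathsf N\ +$. The parser can complete this sequence with $\mathsf N\ )$. We append these terminals one at a time, obtaining `(1+ 1` and then `(1+ 1 )`. Both texts are finished, and the second is grammatical.

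The general case needs only one more step, which is to finish the pending lexeme first. We will see that the checker tests whether this can be done in a way that the parser allows.

## 3 Formal Models

### 3.1 Lexer Specifications and Parsers

Let $\Gamma$ be a finite set of terminals. A *lexer specification* is a finite automaton $\mathcal A=(Q,q_0,\delta,F)$ over $\Sigma$, with a partial transition function $\delta$ and a labeling $\tau:F\to\Gamma$. We extend $\delta$ to strings. A *lexeme* is a string $\ell$ with $\delta(q_0,\ell)\in F$, and $\tau(\ell)$ denotes the label of that state. The automaton is *pruned* if every state is reachable from $q_0$ and can reach $F$.

A *parser* $P$ is a nondeterministic pushdown automaton over $\Gamma$. A configuration $(p,s)$ consists of a control state and a stack, which is initially empty. Each move reads one terminal, replaces a specified prefix of the stack, and updates the control state. The parser *allows* a sequence if it has a run on it from the initial configuration. It *accepts* the sequence if such a run ends in an accepting control state. It is *pruned* if every reachable configuration has an accepting continuation. For a pruned parser, every allowed sequence therefore extends to an accepted one.

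The checker uses an extension $\widehat P$ with one extra control state. On $\mathsf{eos}$, each accepting state of $P$ moves to this state, and this state moves to itself, without changing the stack. There are no other $\mathsf{eos}$ moves. Thus $\widehat P$ and $P$ allow the same sequences $X\in\Gamma^*$, and

$$
P\text{ accepts }X\iff \widehat P\text{ allows }X\,\mathsf{eos}\iff \widehat P\text{ allows }X\,\mathsf{eos}\,\mathsf{eos}. \tag{1}
$$

These are the only facts about $\widehat P$ that we use.

### 3.2 Assumptions

Fix a whitespace terminal $\mathsf W\in\Gamma$. The basic assumptions are the following.

- **(A1)** Every token spells a nonempty string, and every single character is spelled by some token.
- **(A2)** $\mathcal A$ is pruned, $q_0\notin F$, and every terminal labels an accepting state.
- **(A3)** $P$ is pruned. At every control state it has exactly one move on $\mathsf W$, which changes neither the state nor the stack.

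Write $X\equiv Y$ if $X,Y\in\Gamma^*$ agree after every $\mathsf W$ is deleted. This relation respects concatenation. By (A3), whether $P$ allows or accepts a sequence depends only on its class.

The *separator* is a character $\mathsf{sp}$ such that $q_{\mathsf W}=\delta(q_0,\mathsf{sp})$ is accepting, has label $\mathsf W$, and satisfies two conditions.

- **(S1)** No accepting state other than $q_{\mathsf W}$ has a transition on $\mathsf{sp}$.
- **(S2)** There is a terminal other than $\mathsf W$. Each such terminal $t$ has a lexeme $\ell_t$ whose first character has no transition from $q_{\mathsf W}$.

These conditions spell out what we need from the universal separator of [2], whose lexer half is described there in prose. In that setting, whitespace ends any other lexeme, giving (S1). A non-whitespace lexeme exists, and such lexemes can start after whitespace, giving (S2). Section 7 shows that no generality depends on this choice of wording.

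## 4 Lexing

### 4.1 One-Lookahead Semantics

The reference lexer of [2, 7] keeps a buffer $b$, initially empty. On each input symbol it uses the first applicable rule below, and it fails if there is none.

- *Extend.* On a character $c$ such that $bc$ is a prefix of a lexeme, replace $b$ by $bc$.
- *Commit.* On a character $c$ that begins a lexeme, if $b$ is a lexeme, emit $\tau(b)$ and replace $b$ by $c$.
- *Flush.* On $\mathsf{eos}$, if $b$ is a lexeme, emit $\tau(b)\,\mathsf{eos}$ and empty the buffer.
- *Stop.* On $\mathsf{eos}$, if $b$ is empty, emit $\mathsf{eos}$.

A text $x\in\Sigma^*$ is *finished* if the lexer succeeds on $x\,\mathsf{eos}$. We then write its output as $\mathrm{lex}(x)\,\mathsf{eos}$. Any assertion about $\mathrm{lex}(x)$ includes the assertion that $x$ is finished. The language of the grammar is

$$
\mathcal L_G=\{x\in\Sigma^*: P\text{ accepts }\mathrm{lex}(x)\}.
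$$

### 4.2 The Executable Lexer

The checker runs a transducer $M$ with states $Q\cup\{\bullet\}$. The fresh, nonaccepting start state $\bullet$ is the repair introduced in [2]. Put $\delta(\bullet,c)=\delta(q_0,c)$ for each character $c$.

A character $c$ *closes* $f\in F$ if $\delta(f,c)$ is undefined and $\delta(q_0,c)$ is defined. An accepting state is *closable* if some character closes it. Writing $q\xrightarrow{x/T}q'$ for a run with input $x$ and output $T$, the transitions of $M$ are

$$
\begin{array}{lll}
\textit{extend:} & q\xrightarrow{c/\epsilon}\delta(q,c) & \text{if }\delta(q,c)\text{ is defined},\\
\textit{commit:} & f\xrightarrow{c/\tau(f)}\delta(q_0,c) & \text{if }c\text{ closes }f,\\
\textit{flush:} & f\xrightarrow{\mathsf{eos}/\tau(f)\,\mathsf{eos}}\bullet & \text{if }f\in F,\\
\textit{stop:} & \bullet\xrightarrow{\mathsf{eos}/\mathsf{eos}}\bullet. &
\end{array}
$$

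**Lemma 2 (Lexing equivalence).** *Under (A2), $M$ and the reference lexer succeed on the same inputs, with the same outputs.*

*Proof.* Match a buffer $b$ with the state $q=\delta(\bullet,b)$. The buffer is empty exactly when $q=\bullet$. Since $q_0\notin F$, it is a lexeme exactly when $q\in F$. By prunedness, $bc$ is a prefix of a lexeme exactly when $\delta(q,c)$ is defined, and $c$ begins a lexeme exactly when $\delta(q_0,c)$ is defined. Rules of the same name therefore apply together, emit the same symbols, and preserve the matching. ∎

Consequently $\mathrm{lex}(\epsilon)=\epsilon$, and a nonempty text $x$ is finished exactly when $\bullet\xrightarrow{x/T}f$ with $f\in F$. In that case

$$
\mathrm{lex}(x)=T\,\tau(f). \tag{2}
$$

### 4.3 Appending a Terminal

Suppose $x$ leaves $M$ in $f\in F$, and let $\ell$ be a lexeme whose first character closes $f$. That character emits $\tau(f)$, and the rest of $\ell$ leads silently to $\delta(q_0,\ell)$. By (2),

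$$
\mathrm{lex}(x\ell)=\mathrm{lex}(x)\,\tau(\ell). \tag{3}
$$

The following lemma is the only place where (S1) and (S2) are used.

**Lemma 3 (Separator).** *Under (A2), (S1), and (S2), the lexer has two properties.*

- ***Close.*** *From each $f\in F$, the automaton $\mathcal A$ can reach, in zero or more steps, a closable state labeled $\tau(f)$ or $\mathsf W$.*
- ***Append.*** *For each finished text $x$ and each $t\in\Gamma$, some $y\in\Sigma^*$ satisfies $\mathrm{lex}(xy)\equiv\mathrm{lex}(x)\,t$.*

*Proof.* The first character of any $\ell_t$ closes $q_{\mathsf W}$, and $\mathsf{sp}$ closes every other accepting state. So Close holds with $f$ itself.

For Append with $t=\mathsf W$, take $y=\epsilon$. Let $t\ne\mathsf W$. If $x$ is empty or leaves $M$ in $q_{\mathsf W}$, take $y=\ell_t$ and use (2) or (3), respectively. Otherwise $x\,\mathsf{sp}$ leaves $M$ in $q_{\mathsf W}$, and two uses of (3) give $\mathrm{lex}(x\,\mathsf{sp}\,\ell_t)=\mathrm{lex}(x)\,\mathsf W\,t$. ∎

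## 5 The GreatGramma Algorithm

We recall the checker of [2]. Its decisions depend on its tables only through membership, so we write their lists as sets.

### 5.1 Heads and the Inverse Token-Spanner Table

For $v\in V\cup\{\mathsf{eos}\}$, a *token step* $q\overset{v/S}{\Longrightarrow}q'$ is a run of $M$ from $q$ to $q'$ on $\mathrm{detok}(v)$ with output $S$.

The search for next terminals carries a set $Z$ of visited states. It returns $\mathrm{dfs}(q,Z)=\emptyset$ if $q\in Z$, and otherwise

$$
\mathrm{dfs}(q,Z)=\{t: q\overset{v/t}{\Longrightarrow}q'\text{ for some }v,q'\}\ \cup\bigcup_{q\overset{v/\epsilon}{\Longrightarrow}q'}\mathrm{dfs}(q',Z\cup\{q\}).
$$

Here $t$ ranges over single symbols of $\Gamma\cup\{\mathsf{eos}\}$. The recursion terminates because $Z$ grows. Put $\mathrm{Prod}(q)=\mathrm{dfs}(q,\emptyset)$.

For each token step $q\overset{v/S}{\Longrightarrow}q'$ and each $t\in\mathrm{Prod}(q')$, the algorithm records the *head* $St$ and places $v$ in the table entry $\mathrm{Inv}(St,q)$.

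### 5.2 Parser Preprocessing and Online Masking

At each control state $p$ of $\widehat P$, the heads fall into three classes.

1. A head is *always allowed* if it can be read from $(p,\epsilon)$.
2. It is *always rejected* if it cannot be read from $p$ even when all stack operations are erased.
3. Otherwise it is *stack-dependent*.

At lexer state $q$ and configuration $(p,s)$, the algorithm selects the always-allowed heads, together with the stack-dependent heads that can be read from $(p,s)$. The mask is the union of $\mathrm{Inv}(d,q)$ over the selected heads $d$.

Finally, $C(w,v)$ holds if there is a run $\bullet\xrightarrow{\mathrm{detok}(w)/R}q$ and $v$ lies in the mask for $q$ and some configuration that $\widehat P$ reaches on $R$.

## 6 Correctness

We first determine what the search computes, then eliminate the tables from the checker, and finally compare its decision with viability.

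### 6.1 The Search Finds Reachable Labels

**Lemma 4 (Search).** *Under (A1) and (A2), $\mathsf{eos}\in\mathrm{Prod}(\bullet)$, and for every $q\in Q$,*

$$
\mathrm{Prod}(q)=\{\tau(f): f\text{ is closable and reachable from }q\text{ in }\mathcal A\}.
$$

*Proof.* The first claim follows from the stop rule.

Silent transitions of $M$ follow $\mathcal A$, so the search from $q$ visits only states of $Q$ reachable from $q$. At such a state, $\mathsf{eos}$ fails or emits two symbols. A token step with one output must therefore follow $\mathcal A$ to a commit, which emits the label of a closable state.

Conversely, take a shortest path in $\mathcal A$ from $q$ to a closable state $f$. Its edges are silent token steps by (A1). Its states are distinct, so the recursion follows it without meeting a visited state. At $f$, a closing character gives a token step with output $\tau(f)$. ∎

### 6.2 Preprocessing Preserves the Decision

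**Lemma 5 (Decision).** *For $w\in V^*$ and $v\in V\cup\{\mathsf{eos}\}$, $C(w,v)$ holds exactly when there is a run $\bullet\xrightarrow{\mathrm{detok}(wv)/T}q$ and $\widehat P$ allows $Tt$ for some $t\in\mathrm{Prod}(q)$.*

*Proof.* A run from $(p,\epsilon)$ remains a run when $s$ is placed beneath each of its stacks. Hence every always-allowed head can be read from $(p,s)$. A run from $(p,s)$ remains a run when stack operations are erased. Hence no always-rejected head can be read from $(p,s)$. The selected heads are thus exactly those that can be read from $(p,s)$.

If $M$ fails on $\mathrm{detok}(wv)$, both sides of the lemma are false. Otherwise write its run as $\bullet\xrightarrow{\mathrm{detok}(w)/R}r\overset{v/S}{\Longrightarrow}q$. The heads $d$ with $v\in\mathrm{Inv}(d,r)$ are the sequences $St$ with $t\in\mathrm{Prod}(q)$. Such a head can be read from some configuration reached on $R$ exactly when $\widehat P$ allows $RSt=Tt$. ∎

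### 6.3 From the Decision to Viability

*Proof of Theorem 1.* Let $v\in V$ and $x=\mathrm{detok}(wv)$. If $M$ fails on $x$, both sides of (a) are false. Otherwise let $\bullet\xrightarrow{x/T}q$. Since $x$ is nonempty, $q\in Q$, and Lemmas 4 and 5 give

$$
C(w,v)\iff P\text{ allows }T\tau(f)\text{ for some closable }f\text{ reachable from }q\text{ in }\mathcal A. \tag{4}
$$

**Completeness.** Suppose $xy\in\mathcal L_G$. Run $M$ from $q$ on $y\,\mathsf{eos}$, and let $f$ be the state from which it first emits. Up to that point the run follows $\mathcal A$. So $f\in Q$ is reachable from $q$, and the emitting transition is a commit or a flush. Hence $f\in F$, and $T\tau(f)$ is a prefix of the accepted sequence $\mathrm{lex}(xy)$. The parser therefore allows $T\tau(f)$, and by (A3) it also allows $T\mathsf W$. Close supplies the state required in (4).

**Soundness.** Take $f$ as in (4), and choose $y$ with $\delta(q,y)=f$. By (2), $xy$ is finished and $P$ allows $\mathrm{lex}(xy)=T\tau(f)$. Since $P$ is pruned, it accepts $\mathrm{lex}(xy)\,U$ for some $U\in\Gamma^*$. Applying Append once for each terminal of $U$ gives a string $z$ with

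$$
\mathrm{lex}(xyz)\equiv\mathrm{lex}(xy)\,U.
$$

Thus $xyz\in\mathcal L_G$. Spelling $yz$ in single-character tokens shows that $wv$ is viable. This proves (a).

**End-of-stream.** If $\mathrm{detok}(w)$ is not finished, both sides of (b) are false. Otherwise put $X=\mathrm{lex}(\mathrm{detok}(w))$. By Lemma 5, $C(w,\mathsf{eos})$ says that $\widehat P$ allows $X\,\mathsf{eos}\,t$ for some $t\in\mathrm{Prod}(\bullet)$. By (1), this implies that $P$ accepts $X$. Conversely, if $P$ accepts $X$, then $t=\mathsf{eos}$ works by (1) and Lemma 4.

**Allowed sequences.** Prefixes of viable sequences are viable, so (a) gives (c) for nonempty $w$. The empty sequence is allowed. It is also viable, because the soundness argument applies with the finished text $\epsilon$ in place of $xy$. ∎

## 7 Findings

### 7.1 The Two Properties Are Necessary

Section 6 uses (S1) and (S2) only through Close and Append. No weaker condition on the lexer would suffice.

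**Theorem 6 (Exact condition).** *Fix a vocabulary and lexer satisfying (A1) and (A2), and a terminal $\mathsf W$. If Close and Append hold, then conclusions (a)–(c) of Theorem 1 hold for every parser satisfying (A3). Conversely, if (c) holds for every such parser, then Close and Append hold.*

*Proof.* Section 6 proves the first statement. For the converse, note that (4) was derived without either property. We identify texts with their spellings in single-character tokens.

For $X\in\Gamma^*$, let $P_X$ be a chain of states that reads the non-whitespace terminals of $X$ and never uses its stack. Give every state a $\mathsf W$ loop, and let only the last state accept. This parser satisfies (A3) and accepts exactly the sequences equivalent to $X$.

To prove Close, let $f\in F$ and choose a lexeme $x$ leading to $f$. With the parser $P_{\tau(f)}$, the nonempty text $x$ is viable, hence allowed. Apply (4) to its last token, with $T=\epsilon$ and $q=f$. We obtain a closable state reachable from $f$ whose label this parser allows. That label is $\tau(f)$ or $\mathsf W$.

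To prove Append, let $\mathrm{lex}(x)=X$ and $t\in\Gamma$. With $P_X$, the text $x$ is viable, hence allowed. The parser $P_{Xt}$ allows everything that $P_X$ allows. By (4), applied to each token, $x$ is also allowed with $P_{Xt}$, and hence viable with it. This means that $\mathrm{lex}(xy)\equiv Xt$ for some $y$. ∎

Thus any formulation of the lexer half of the separator assumption that makes the theorem of [2] true implies the hypotheses of our argument.

### 7.2 Examples

Neither property implies the other. If the only terminal is $\mathsf W=\mathsf{sp}^+$, then Append holds but no state is closable, and the checker masks every ordinary token. If the terminals are $\mathsf A=a^+$ and $\mathsf W=\mathsf{sp}\,a^*$, then $\mathsf{sp}$ closes both accepting states, but no text lexes to a sequence equivalent to $\mathsf{AA}$. In both examples the separator occurs only in whitespace lexemes, which shows why (S1) alone is insufficient.

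On the other hand, the separator may occur in other lexemes. Let $\mathsf W=\mathsf{sp}^+$, and add a string terminal `"[^"]*"`. Every character occurs in some string literal, so this lexer has no universal separator in the sense of [2]. Conditions (S1) and (S2) still hold, because a space inside a literal is read from a nonaccepting state.

## 8 Related Work

### 8.1 Constrained Decoding for Language Models

The algorithm is due to Park et al. [7]. They state the two parser facts that open the proof of Lemma 5. They also observe that single-character tokens reduce the computation of next terminals to reachability in $\mathcal A$. Lemma 4 is a version of that observation for the search in [2], with closability made explicit. Theorem 1, the corrected transducer, Lemma 2, and the identification of the separator assumption for GreatGramma are due to Bhat et al. [2]. Li et al. [4] reuse GreatGramma's lexical preprocessing and assume that the lexer can supply the completion that the parser needs.

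The closest arguments for other decoders are those for ChopChop [6] and GRID [1]. Nagy et al. [6] complete a partially lexed text by placing whitespace between the remaining lexemes. Arjmandi [1, Proposition 1] characterizes viability for an LALR(1) pipeline, under separator and lexical assumptions, by whether the pending lexeme can become a shiftable or ignored terminal. Criterion (4) has the same form. GRID takes the exactness of its mask computation as a precondition and checks it by testing. Neither work proves the correctness of GreatGramma's checker.

### 8.2 Invertible Lexing

Chassot and Kunčak [3] verify conditions under which printed tokens lex back to the original sequence, including the insertion of separators. Identity (3) is an elementary instance of this principle for a one-lookahead lexer. Mündler, Dekoninck, and Vechev [5] use a similar round-trip assumption in constrained decoding for diffusion models.

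## 9 Discussion

### 9.1 What Became Simpler

| Task | Proof in [2] | Proof here |
|---|---|---|
| Realize a parser continuation | Realizable-tail theorem, from four exchange lemmas and an induction joining runs | Identity (3), used at most twice per terminal |
| Verify the search | Strong induction, run decomposition, cycle removal, and an auxiliary relation | Reachability and a shortest path in $\mathcal A$ |
| Prove completeness | Induction over token prefixes, using realizable heads | The first emission after the prefix |

The first row is the main saving. The hypothesis of Append is that a text is finished, and its conclusion supplies another finished text. No run must be rewritten to end at a prescribed state. The completion also contains only characters, so the two exchange lemmas for runs that continue through $\mathsf{eos}$ have no counterpart. Lemmas 2 and 5 are routine and have the same substance as the corresponding arguments in [2].

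### 9.2 Scope and Limitations

Our proof concerns the checker as defined in Sections 3–5, which follow the listings and descriptions in [2]. That paper names the extension $\widehat P$ without printing its definition, so Section 3.1 records the properties we use. We have not translated the proof into Lean and make no claim about the length of such a translation.

Theorem 6 concerns correctness for all parsers satisfying (A3). A particular parser may work with a lexer that fails Close or Append. As in [2], lexers that backtrack and parsers that give meaning to $\mathsf W$ lie outside the model.

## 10 Conclusion

Under the stated assumptions, GreatGramma allows a token exactly when the pending lexeme can then be finished in a way that the parser allows. A grammatical completion always provides such a finish. Conversely, such a finish extends to a grammatical completion by appending the parser's remaining terminals one at a time.

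## References

[1] Mohsen Arjmandi. GRID: Grammar-Railed Decoding for Verifiable, Auditable Constrained Generation. arXiv:2607.11951, 2026.

[2] Manu Bhat, Arnav Dandu, Kanghee Park, and Loris D'Antoni. Machine-Checked Grammar-Constrained Decoding. In *CPP 2027*. arXiv:2611.38514.

[3] Samuel Chassot and Viktor Kunčak. Formally Verified Linear-Time Invertible Lexing. Preprint, 2025.

[4] Yongmin Li, Yihong Dong, Jia Li, and Ge Li. Efficient Grammar-Constrained Decoding via Parser Stack Classification. In *ISSTA 2026*. arXiv:2608.03065.

[5] Niels Mündler, Jasper Dekoninck, and Martin Vechev. Constrained Decoding of Diffusion LLMs with Context-Free Grammars. arXiv:2508.10111, 2025.

[6] Shaan Nagy, Timothy Zhou, Nadia Polikarpova, and Loris D'Antoni. ChopChop: A Programmable Framework for Semantically Constraining the Output of Language Models. *Proc. ACM Program. Lang.* 10 (POPL), Article 66, 2026.

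[7] Kanghee Park, Timothy Zhou, and Loris D'Antoni. Flexible and Efficient Grammar-Constrained Decoding. In *ICML 2025*, PMLR 267, 48262–48275.
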